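\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Douglas--Rachford is superlinear in every dimension,\\ but only just}
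\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the Douglas--Rachford method converges on two closed convex cones that contain a common ball of radius $\delta<1/\sqrt2$ about a unit vector. In the plane the method is known to terminate. In every fixed dimension $d\geq3$ the worst error after $n$ steps is $\exp(-\Theta(n\log n))$, and over all dimensions it is
\[
\left(\frac{\frac{\pi}{2}\log\frac{1}{2\delta^2}+o(1)}{\log n}\right)^{n}.
\]

The upper bounds hold for arbitrary closed convex sets. In particular, Slater's condition alone makes the method converge superlinearly in every Hilbert space, at a rate that does not depend on the shape of the sets. No other method in the standard three-parameter family of projection methods has this property.
\end{abstract}

\section{Introduction}

The Douglas--Rachford method \cite{DR56,LM79} looks for a common point of two closed convex sets. It reflects the current iterate in the first set, reflects the result in the second, and moves halfway to the outcome. Dao, Dressler, Liao and Roshchina \cite{DDLR} proved that on two closed convex cones in the plane with more than one common point, it reaches a fixed point within a number of steps independent of the starting point. They also showed that no other member of the family of projection methods from \cite{DP18} does so. For two such cones, then, the largest error after $n$ steps over all starting points in the unit ball is eventually zero.

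We ask how large this error can be outside the plane, when all we know about the cones is that they share a ball of given radius. Already in $\R^3$ the method may run forever (Example~\ref{ex:never}). Nevertheless the error always decays faster than any geometric sequence, uniformly in the cones and in the dimension. Its $n$th root behaves in the worst case like a constant divided by $\log n$, and we find the constant (Theorem~\ref{thm:cones}). The upper bounds need no conic structure, smoothness or compactness (Theorem~\ref{thm:upper}), and superlinear convergence again singles out Douglas--Rachford within its family (Theorem~\ref{thm:others}).

For general convex sets whose relative interiors meet, linear convergence in finite dimensions was proved in \cite{BNP15,Phan16}. Linear rates for cones were derived from error bounds in \cite{PVZ}. Without a constraint qualification, convergence in a Hilbert space can be merely weak \cite{BLW}. The published results on faster convergence that we know of assume additional structure. Finite convergence under Slater's condition holds for linear inequalities \cite{Spi85}, for an affine subspace and a polyhedron, and for a hyperplane and an epigraph \cite{BDNP16}; further cases are in \cite{BD17,LFP17,PVZ}. Superlinear rates occur for a line and certain planar epigraphs \cite{BDNPcase}. Two of our tools have precedents. Testing nonnegative combinations of steps against combinations of iterates goes back to \cite{Spi85,BDNP16}, and building sets around a prescribed orbit is standard in performance estimation \cite{THG17}.

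\medskip
Section~\ref{sec:main} states the three theorems. In Section~\ref{sec:upper} we prove the upper bounds, by using Fourier analysis to count how often an orbit can decay at a given geometric rate. Section~\ref{sec:examples} constructs the matching slow orbits and treats the other methods of the family.

\medskip
Throughout, $X$ is a real Hilbert space, $\ball(p,\delta)$ is the closed ball with centre $p$ and radius $\delta$, and logarithms are natural. For integers $i\leq j$, the interval $[i,j]$ consists of integers. Two sets satisfy \emph{Slater's condition} if one of them meets the interior of the other.

\section{The Worst-Case Error and the Main Results}\label{sec:main}

Let $A,B\subseteq X$ be closed convex sets that intersect. Write $P_A$ for the projection onto $A$ and $R_A=2P_A-\Id$ for the reflection. The \emph{Douglas--Rachford operator} is
\[
T_{DR}\coloneqq\tfrac12(\Id+R_B\circ R_A),
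\]
and we put $x_n\coloneqq T_{DR}^n(x_0)$. This operator is firmly nonexpansive \cite[Proposition~3.1]{BCL04} and fixes every point of $A\cap B$, so
\begin{equation}\label{eq:fejer}
\|x_k-y\|^2+\|x_k-x_{k-1}\|^2\leq\|x_{k-1}-y\|^2\qquad\text{for all }y\in A\cap B.
\end{equation}
Under Slater's condition the iterates converge in norm to a point $\bar x\in A\cap B$; see Lemma~\ref{lem:linear}.

\begin{definition}[Worst-case error]
Let $\delta\in(0,1)$. We denote by $\Err_n(d,\delta)$ the supremum of $\|x_n-\bar x\|$ over all $x_0\in\R^d$ with $\|x_0\|\leq1$ and all closed convex cones $A,B\subseteq\R^d$ such that $\ball(e,\delta)\subseteq A\cap B$ for some unit vector $e$. We also set
\[
\Err_n(\delta)\coloneqq\sup_d\Err_n(d,\delta)\qquad\text{and}\qquad\gamma(\delta)\coloneqq\frac\pi2\log\frac1{2\delta^2}.
\]
\end{definition}

Our first result describes what replaces the finite convergence of \cite[Theorem~2.2]{DDLR} in higher dimensions.

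\begin{theorem}\label{thm:cones}
Let $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\delta\geq1/\sqrt2$, then $\Err_2(\delta)=0$.
\item If $\delta<1/\sqrt2$, then
\[
\lim_{n\to\infty}(\log n)\,\Err_n(\delta)^{1/n}=\gamma(\delta).
\]
\item If $\delta<1/\sqrt2$, there is $c>0$ such that for each $d\geq3$ and all sufficiently large $n$,
\[
(c/n)^n\leq\Err_n(d,\delta)\leq n^{-n/(22d)}.
\]
\end{enumerate}
\end{theorem}

The lower bounds come from polyhedral cones that depend on $n$. The upper bounds are special cases of a result on general convex sets.

\begin{definition}[Margin]
The triple $(A,B,x_0)$ has \emph{one-sided margin} $\delta\in(0,1)$ if there is $p\in A\cap B$ with $\|x_0-p\|\leq1$ such that $\ball(p,\delta)$ lies in at least one of $A$ and $B$. The margin is \emph{two-sided} if this ball lies in both.
\end{definition}

After a rescaling, any two sets satisfying Slater's condition have a one-sided margin, whatever the starting point.

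\begin{theorem}\label{thm:upper}
Let $A,B$ be closed convex subsets of a real Hilbert space $X$, and let $(A,B,x_0)$ have one-sided margin $\delta$. The following hold as $n\to\infty$, where each $o(1)$ depends only on $n$ and $\delta$.
\begin{enumerate}[(i)]
\item We have $\|x_n-\bar x\|^{1/n}\leq(\pi+o(1))\dfrac{\log\log n}{\log n}$.
\item If the margin is two-sided and $\delta<1/\sqrt2$, then $\|x_n-\bar x\|^{1/n}\leq\dfrac{\gamma(\delta)+o(1)}{\log n}$.
\item If $X=\R^d$, then $\|x_n-\bar x\|\leq n^{-n/(21d)}$ for all $n\geq n_0(d,\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:cones}(ii) and~\ref{thm:upper}(i) show that, for a fixed one-sided margin $\delta<1/\sqrt2$, the worst error over all convex sets is $\exp(-(1+o(1))\,n\log\log n)$. The passage between the two normalizations is given in the proof of Theorem~\ref{thm:cones}.
\end{remark}

Our last result concerns the family studied in \cite{DP18,DDLR}. For $\lambda,\mu\in(0,2]$ and $\kappa>0$, let
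\[
P_A^\lambda\coloneqq(1-\lambda)\Id+\lambda P_A\qquad\text{and}\qquad T_{\lambda,\mu}^\kappa\coloneqq(1-\kappa)\Id+\kappa P_B^\mu\circ P_A^\lambda,
\]
so that $T_{DR}=T_{2,2}^{1/2}$.

\begin{theorem}\label{thm:others}
Let $(\lambda,\mu,\kappa)\neq(2,2,1/2)$. There are closed convex cones $A,B\subseteq\R^2$ satisfying Slater's condition, a point $x_0\neq0$ and a number $\xi\notin\{0,1\}$ such that $(T_{\lambda,\mu}^\kappa)^n(x_0)=\xi^nx_0$ for all $n$. In particular, this orbit does not converge superlinearly.
\end{theorem}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper}, and the other two in Section~\ref{sec:examples}.

\section{Superlinear convergence of the Douglas--Rachford method}\label{sec:upper}

In this section $(A,B,x_0)$ has one-sided margin $\delta$, with centre $p$. The letters $c$ and $C$ stand for positive constants that depend only on $\delta$ and may change from line to line.

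We start from a linear rate (Section~\ref{sec:linear}). We then multiply the error by $w^k$ and look at the humps of the resulting sequence. If there are few humps for every $w\leq W$, the error must decay like $W^{-k}$ (Section~\ref{sec:humps}). The main work is to count the humps (Section~\ref{sec:count}).

\subsection{A linear rate}\label{sec:linear}

For $k\geq1$, denote the two projections made in step $k$ and their normal vectors by
\[
a_k\coloneqq P_A(x_{k-1}),\quad u_k\coloneqq x_{k-1}-a_k,\qquad b_k\coloneqq P_B(a_k-u_k),\quad v_k\coloneqq a_k-u_k-b_k.
\]
Since $x_k=x_{k-1}-a_k+b_k$, we have
\begin{equation}\label{eq:orbit}
x_k=x_{k-1}-u_k-v_k,\qquad a_k=x_k+v_k,\qquad b_k=x_k-u_k,
\end{equation}
and the characterization of projections gives
\begin{equation}\label{eq:normal}
\ip{u_k}{a-a_k}\leq0\quad(a\in A),\qquad\ip{v_k}{b-b_k}\leq0\quad(b\in B).
\end{equation}
We measure the error by the nonincreasing sequence
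\[
r_k\coloneqq\sum_{j\geq k}(\|u_j\|+\|v_j\|).
\]
The next lemma follows the usual route from an error bound to a linear rate; compare \cite[Theorem~1]{PVZ}.

\begin{lemma}\label{lem:linear}
Let $q\coloneqq(1+\delta^2/4)^{-1/2}$. Then $r_1\leq C$, and $r_{k+j}\leq Cq^jr_k$ for all $k\geq1$ and $j\geq0$. The iterates converge to some $\bar x\in A\cap B$, and $x_{k-1}$, $a_k$ and $b_k$ lie within distance $r_k$ of $\bar x$.
\end{lemma}

\begin{proof}
Translate so that $p=0$. Projections and reflections are nonexpansive and fix $p$, so $x_k$, $a_k$ and $b_k$ have norm at most $1$. Let $s\coloneqq\|x_{k-1}-x_k\|=\|a_k-b_k\|$ and $D_k\coloneqq\dist(x_k,A\cap B)$. By \eqref{eq:orbit},
\[
s\geq\ip{u_k+v_k}{x_k}=\ip{u_k}{a_k}+\ip{v_k}{b_k}.
\]
Suppose that $\ball(0,\delta)\subseteq B$. By \eqref{eq:normal}, the first term is nonnegative and the second is at least $\delta\|v_k\|$. Hence $\|v_k\|\leq s/\delta$ and $\|u_k\|\leq s+s/\delta$. The point $\delta a_k/(\delta+s)$ lies in $A$. It also lies in $B$, being a convex combination of $b_k$ and a point of $\ball(0,\delta)$. Therefore
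\begin{equation}\label{eq:eb}
D_k\leq2s/\delta\qquad\text{and}\qquad\|u_k\|+\|v_k\|\leq3s/\delta.
\end{equation}
If the ball lies in $A$, the same argument with $u_k$ and $b_k$ in place of $v_k$ and $a_k$ gives \eqref{eq:eb}.

From \eqref{eq:fejer} we get $D_k^2+s^2\leq D_{k-1}^2$. With \eqref{eq:eb}, this yields $D_k\leq qD_{k-1}$ and $r_k\leq CD_{k-1}$. So the iterates converge to a point $\bar x\in A\cap B$, and $D_{k-1}\leq\|x_{k-1}-\bar x\|\leq r_k$. The bounds on $r_k$ follow, since $D_0\leq1$. Finally, $a_k$ and $b_k$ are no farther from $\bar x$ than $x_{k-1}$ is, by nonexpansiveness.
\end{proof}

For the rest of the section we translate so that $\bar x=0$. Then $\|p\|\leq1$ by \eqref{eq:fejer}. Put $\ell(y)\coloneqq-\ip yp$. By \eqref{eq:normal} and Lemma~\ref{lem:linear},
\begin{equation}\label{eq:slater}
\begin{aligned}
\ell(u_k)&\geq(\delta-r_k)\|u_k\|&&\text{if }\ball(p,\delta)\subseteq A,\\
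\ell(v_k)&\geq(\delta-r_k)\|v_k\|&&\text{if }\ball(p,\delta)\subseteq B.
\end{aligned}
\end{equation}

\subsection{Sequences with few humps}\label{sec:humps}

Let $(r_k)$ be any positive sequence on a finite interval $I$, and fix $M\geq2$. For $w\geq1$, we call $[i,j]\subseteq I$ a \emph{$w$-hump} if
\[
\sum_{k=i}^jw^kr_k>M(w^ir_i+w^jr_j).
\]

\begin{lemma}\label{lem:scalar}
Let $1\leq w_0<W$. Suppose that for each $w\in[w_0,W]$ there are at most $N$ pairwise disjoint $w$-humps. Then $I$ can be partitioned into at most
\[
(3N+2)(2+2M\log W)(1+4M\log(2M))
\]
intervals $[i,j]$, each of which satisfies
\begin{equation}\label{eq:types}
r_j\leq2MW^{i-j}r_i\qquad\text{or}\qquad r_i\leq2Mw_0^{j-i}r_j.
\end{equation}
\end{lemma}

\begin{proof}
Fix $w$ and write $z_k=w^kr_k$. Call an interval \emph{falling} for $w$ if $z_j\leq2Me^{-(j-i)/(2M)}z_i$ for all $i\leq j$ in it. Call it \emph{rising} if the same holds with $z_i$ and $z_j$ exchanged. Both properties pass to subintervals.

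Some set of at most $N$ points meets every $w$-hump. To find one, repeatedly take the smallest right endpoint of a hump that has not yet been met; the humps used in this way are disjoint. Removing these points leaves at most $N+1$ intervals that contain no hump. Let $z_k$ attain its minimum over one of them at $k_*$. For $i\leq k_*$ in that interval,
\[
S_i\coloneqq\sum_{k=i}^{k_*}z_k\leq M(z_i+z_{k_*})\leq2Mz_i,\qquad\text{so}\qquad S_{i+1}\leq\Bigl(1-\frac1{2M}\Bigr)S_i.
\]
Since $z_j\leq S_j$, the part up to $k_*$ is falling. By symmetry, the rest is rising. Thus $I$ splits into at most $3N+2$ intervals, each falling or rising for $w$.

Choose a grid from $w_0$ to $W$ with at most $2+2M\log W$ points and consecutive ratios at most $e^{1/(2M)}$. Take the common refinement of the corresponding partitions. A piece that is falling for $W$ or rising for $w_0$ satisfies \eqref{eq:types}. Any other piece $[i,j]$ is falling for some grid point $w$ and rising for the next one, $w'$. Comparing the two inequalities gives
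\[
e^{(j-i)/(2M)}\geq(w'/w)^{j-i}\geq\frac{e^{(j-i)/M}}{4M^2},
\]
so $j-i\leq4M\log(2M)$. We split such pieces into single points, which satisfy \eqref{eq:types}.
\end{proof}

\subsection{Counting the humps of an orbit}\label{sec:count}

We return to the orbit. From now on $W$ is large in terms of $\delta$, and $o(1)$ refers to $W\to\infty$, uniformly in everything except $\delta$. Put
\[
w_0\coloneqq q^{-1/2}\in(1,2),\qquad\eta\coloneqq W^{-4},\qquad M\coloneqq4W^5,\qquad\delta'\coloneqq(1-1/W)\delta.
\]
By Lemma~\ref{lem:linear} there is an integer $m$ with $2\leq m\leq C\log W$ such that
\begin{equation}\label{eq:gap}
r_m\leq\delta/W\qquad\text{and}\qquad r_l\leq r_k/M\quad\text{whenever }l\geq k+m.
\end{equation}
Fix $w\in[w_0,W]$ and an interval $I=[m,n]$ on which $r_k>0$. Two $w$-humps in $I$ are \emph{separated} if one starts at least $m$ steps after the other ends. To a $w$-hump $[i,j]$ we attach
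\[
H\coloneqq\sum_{k=i}^jw^kr_k,\qquad U\coloneqq\frac1H\sum_{k=i}^jw^ku_k,\qquad V\coloneqq\frac1H\sum_{k=i}^jw^kv_k.
\]
Note that $\|U\|+\|V\|\leq1$.

\begin{lemma}\label{lem:vectors}
These vectors have the following properties.
\begin{enumerate}[(a)]
\item If $(U',V')$ belongs to a later $w$-hump, separated from $[i,j]$, then
\[
\ip{U'}{U+wV}\leq\eta/2\qquad\text{and}\qquad\ip{V'}{V-(w-2)U}\leq\eta/2.
\]
\item If $\ball(p,\delta)\subseteq A$, then $\ell(U)\geq c/W$. If $\ball(p,\delta)\subseteq B$, then $\ell(V)\geq c/W$.
\item If the margin is two-sided, then $\ell(U)\geq\delta'\|U\|$, $\ell(V)\geq\delta'\|V\|$ and $\ell(U)+\ell(V)\geq c$.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums run over $k\in[i,j]$. Let $Y\coloneqq H^{-1}\sum w^kx_k$. Summing $u_k+v_k=x_{k-1}-x_k$ by parts gives
\[
U+V=(w-1)Y+H^{-1}(w^ix_{i-1}-w^{j+1}x_j).
\]
The last term has norm at most $W/M$, because $\|x_{i-1}\|\leq r_i$, $\|x_j\|\leq r_j$ and $[i,j]$ is a hump. For $l$ in the later hump, \eqref{eq:normal} and \eqref{eq:gap} give
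\[
\ip{u_l}{a_k}\leq\ip{u_l}{a_l}\leq\|u_l\|r_l\leq\|u_l\|r_k/M,
\]
and likewise $\ip{v_l}{b_k}\leq\|v_l\|r_k/M$. Multiply by the weights of both humps and sum over $k$ and $l$. By \eqref{eq:orbit}, we obtain $\ip{U'}{Y+V}\leq1/M$ and $\ip{V'}{Y-U}\leq1/M$. Now multiply by $w-1$ and substitute for $(w-1)Y$. This proves (a), since $2W/M=\eta/2$.

Let $S_U\coloneqq H^{-1}\sum w^k\|u_k\|$ and $S_V\coloneqq H^{-1}\sum w^k\|v_k\|$. Then
\[
S_U+S_V=\frac1H\sum w^k(r_k-r_{k+1})\geq1-\frac1w-\frac1M\geq c.
\]
By \eqref{eq:slater} and \eqref{eq:gap}, we have $\ell(U)\geq\delta'S_U$ if the ball lies in $A$, and $\ell(V)\geq\delta'S_V$ if it lies in $B$. This proves (c). For (b), compare each projection with the preceding one onto the same set:
\[
\|u_k\|\leq\|x_{k-1}-a_{k-1}\|=\|v_{k-1}\|,\qquad\|v_k\|\leq\|a_k-u_k-b_{k-1}\|=\|u_{k-1}-2u_k\|.
\]
We use these for $k>i$ and bound the term $k=i$ by $w^ir_i$. This gives $S_U\leq wS_V+1/M$ and $S_V\leq(w+2)S_U+1/M$. Hence both $S_U$ and $S_V$ are at least $c/W$.
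\end{proof}

For large $w$, the two inequalities in (a) combine into a bilinear form that is antisymmetric apart from a positive definite part of size $1/w$. The antisymmetric part acts on a sequence of humps like a Hilbert transform. It can offset the positive part only by using up spectral mass at every frequency scale, and $K$ humps provide about $\log K$ such scales. The next proof makes this precise.

\begin{proposition}\label{prop:count}
The number $K$ of humps in any family of pairwise separated $w$-humps satisfies:
\begin{enumerate}[(i)]
\item $K\leq\exp((\pi+o(1))W\log W)$;
\item $K\leq\exp((\gamma(\delta)+o(1))W)$ if the margin is two-sided and $\delta<1/\sqrt2$;
\item $K\leq W^{8d}$ if $X=\R^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z_k=(U_k,V_k)\in X\times X$, for $k=1,\dots,K$, be the vectors of the humps in their order of occurrence. We may assume $K\geq1/\eta$.

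\smallskip
\emph{Step 1: a bilinear form.}
Put $\nu\coloneqq1/\max\{1,w-2\}$ and $\chi\coloneqq\nu(w-2)\in(-1,1]$, and define
\[
Q(Z',Z)\coloneqq\frac1w\ip{U'}{U}+\ip{U'}{V}-\chi\ip{V'}{U}+\nu\ip{V'}{V}.
\]
We claim that
\begin{equation}\label{eq:Q}
Q(Z_l,Z_k)\leq\eta\quad(l>k),\qquad\qquad Q(Z,Z)\geq\|Z\|^2/W\quad(Z\in X\times X).
\end{equation}
The first inequality is Lemma~\ref{lem:vectors}(a), summed with the weights $1/w$ and $\nu$. The second is clear for $w\geq3$, where $\chi=1$. For $w\in[w_0,3]$ we have
\[
Q(Z,Z)=\|U\|^2/w+(3-w)\ip UV+\|V\|^2.
\]
This form is positive definite, uniformly in $w\in[w_0,3]$, because $4-w(3-w)^2=(w-1)^2(4-w)$. So the second inequality holds for large $W$.

By Lemma~\ref{lem:vectors}(b), $\|Z_k\|\geq c/W$. Thus \eqref{eq:Q} gives $Q(Z_k-Z_l,Z_k)\geq cW^{-3}$ for $l>k$. The coefficients of $Q$ are bounded by $1$, so the $Z_k$ are points of the unit ball at mutual distances at least $cW^{-3}$. In $\R^{2d}$ there are at most $(CW^3)^{2d}\leq W^{8d}$ such points. This proves (iii).

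\smallskip
\emph{Step 2: the Fourier transform.}
Define $U,V\in L^2(\R;X)$ by $U(t)=K^{-1/2}U_k$ and $V(t)=K^{-1/2}V_k$ for $k-1\leq t<k$, and by zero for $t<0$ and $t\geq K$. Then $\|U\|_{L^2}^2+\|V\|_{L^2}^2\leq1$. We use the transform $\widehat U(\omega)=(2\pi)^{-1/2}\int e^{-\ii\omega t}U(t)\,dt$, with values in the complexification of $X$. For $\sigma>0$, let
\[
f_\sigma(\omega)\coloneqq\frac{\sigma^2}{\sigma^2+\omega^2},\qquad g_\sigma(\omega)\coloneqq\frac{\sigma\omega}{\sigma^2+\omega^2}.
\]
For $F,G\in L^2(\R;X)$, Plancherel's theorem gives
\[
\iint_{t>s}\sigma e^{-\sigma(t-s)}\ip{F(t)}{G(s)}\,ds\,dt=\int\bigl(f_\sigma\re\ip{\widehat F}{\widehat G}-g_\sigma\im\ip{\widehat F}{\widehat G}\bigr)\,d\omega.
\]
Apply this to each term of $Q((U(t),V(t)),(U(s),V(s)))$. On the left, pairs $(t,s)$ from different unit intervals contribute at most $\eta$, by \eqref{eq:Q}. Pairs from the same unit interval contribute at most $\sigma$, since $Q(Z_k,Z_k)\leq1$. On the right, apply the second part of \eqref{eq:Q} to the real and imaginary parts of $(\widehat U,\widehat V)$. For $\sigma\leq\eta$ we obtain
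\begin{equation}\label{eq:F1}
\frac1W\int f_\sigma\bigl(\|\widehat U\|^2+\|\widehat V\|^2\bigr)\leq2\int|g_\sigma|\,\|\widehat U\|\,\|\widehat V\|+2\eta.
\end{equation}
The same argument applies to the first two terms of $Q$ alone, by Lemma~\ref{lem:vectors}(a). After dropping the nonnegative term $w^{-1}\int f_\sigma\|\widehat U\|^2$, it gives
\begin{equation}\label{eq:F2}
\int f_\sigma\re\ip{\widehat U}{\widehat V}\leq\int|g_\sigma|\,\|\widehat U\|\,\|\widehat V\|+2\eta.
\end{equation}

\smallskip
\emph{Step 3: growth of the spectral mass.}
Let $\omega_j\coloneqq e^{j\sqrt W}/(\eta K)$, and let $J\geq0$ be the largest index with $\omega_J\leq1$. Then
\begin{equation}\label{eq:KJ}
\log K\leq(J+1)\sqrt W+4\log W.
\end{equation}
Let $U^{(j)},V^{(j)}\in L^2(\R;X)$ be the parts of $U,V$ with frequencies $|\omega|\leq\omega_j$, and let $\alpha_j,\beta_j$ be their squared norms. Write $\Delta\alpha_j=\alpha_{j+1}-\alpha_j$ and $\Delta\beta_j=\beta_{j+1}-\beta_j$.

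Let $\bar u$ and $\bar v$ be the means of $\ell(U_k)$ and $\ell(V_k)$ over $k$. Let $\Phi(t)=-K^{-1/2}p$ for $0\leq t<K$, and $\Phi(t)=0$ otherwise. Then $\|\Phi\|_{L^2}\leq1$, $\ip U\Phi=\bar u$ and $\ip V\Phi=\bar v$. Since $\|\widehat\Phi(\omega)\|^2\leq2/(\pi K\omega^2)$, the part of $\Phi$ with frequencies $|\omega|>\omega_0$ has squared norm at most $2\eta$. Hence, for all $j\geq0$,
\begin{equation}\label{eq:mean}
|\ip{U^{(j)}}{\Phi}-\bar u|\leq\sqrt{2\eta},\qquad|\ip{V^{(j)}}{\Phi}-\bar v|\leq\sqrt{2\eta}.
\end{equation}
In particular, $\alpha_j+\beta_j\geq cW^{-2}$ by Lemma~\ref{lem:vectors}(b).

Now let $j<J$ and $\omega_j/\eta\leq\sigma\leq\eta\omega_{j+1}$, so that $\sigma\leq\eta$. Call $\Omega_j\coloneqq\{\omega:\omega_j<|\omega|\leq\omega_{j+1}\}$ the $j$th band. Then
\begin{equation}\label{eq:kernels}
|g_\sigma|\leq\eta\ \text{ off }\Omega_j,\qquad f_\sigma\geq1-\eta^2\ \text{ for }|\omega|\leq\omega_j,\qquad f_\sigma\leq\eta^2\ \text{ for }|\omega|>\omega_{j+1}.
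\end{equation}
So \eqref{eq:F1} yields
\[
\frac{1-\eta^2}{W}(\alpha_j+\beta_j)-3\eta\leq2\int_{\Omega_j}|g_\sigma|\,\|\widehat U\|\,\|\widehat V\|.
\]
The left side is $(1-o(1))(\alpha_j+\beta_j)/W$, because $\eta=W^{-4}$. Integrate with respect to $d\sigma/\sigma$ over the range of $\sigma$, which has measure $\sqrt W-8\log W$. For every $\omega\neq0$,
\[
\int_0^\infty|g_\sigma(\omega)|\,\frac{d\sigma}\sigma=\frac\pi2.
\]
The Cauchy--Schwarz inequality therefore gives, for all $j<J$,
\begin{equation}\label{eq:growth}
\sqrt{\Delta\alpha_j\,\Delta\beta_j}\geq\frac h2(\alpha_j+\beta_j),\qquad\text{where }h=\frac{2/\pi-o(1)}{\sqrt W}.
\end{equation}
It follows that $\alpha_{j+1}+\beta_{j+1}\geq(1+h)(\alpha_j+\beta_j)$. Hence $(1+h)^J\leq CW^2$, and \eqref{eq:KJ} proves (i).

\smallskip
\emph{Step 4: the sharp constant.}
Assume that the margin is two-sided and that (ii) fails. Then there are $\tau>0$ and a sequence of instances with $W\to\infty$ and $\log K\geq(\gamma(\delta)+2\tau)W$. The numbers $\ell(U_k)$ and $\ell(V_k)$ lie between $0$ and $1$. Keeping at least a fraction $\lceil W\rceil^{-2}$ of the humps, we can make each of them vary by at most $1/W$ with $k$. We apply Steps 2 and 3 to this subfamily, for which $\log K\geq(\gamma(\delta)+\tau)W$. By \eqref{eq:KJ},
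\begin{equation}\label{eq:contra}
Jh\geq\log\frac1{2\delta^2}+\frac{2\tau}\pi-o(1).
\end{equation}
Lemma~\ref{lem:vectors}(c) gives
\begin{equation}\label{eq:top}
\sqrt{\alpha_J\beta_J}\leq\max_k\|U_k\|\,\max_k\|V_k\|\leq\bar u\bar v/\delta^2+o(1).
\end{equation}
By Cauchy--Schwarz and \eqref{eq:growth},
\begin{equation}\label{eq:product}
\sqrt{\alpha_{j+1}\beta_{j+1}}\geq\sqrt{\alpha_j\beta_j}+\frac h2(\alpha_j+\beta_j)\geq(1+h)\sqrt{\alpha_j\beta_j}.
\end{equation}
We have $\alpha_0+\beta_0\geq c$, by \eqref{eq:mean} and Lemma~\ref{lem:vectors}(c). Summing the first inequality of \eqref{eq:product} thus gives $\sqrt{\alpha_J\beta_J}\geq cJh$. By \eqref{eq:contra} and \eqref{eq:top}, both $\bar u$ and $\bar v$ stay bounded away from zero. By \eqref{eq:mean}, so do all $\alpha_j$ and $\beta_j$.

The total spectral mass is at most $1$, so some $j\leq W^{1/4}$ has $\Delta\alpha_j+\Delta\beta_j\leq W^{-1/4}$. By \eqref{eq:contra}, $j<J$. Use \eqref{eq:F2} with $\sigma=\omega_j/\eta$. The band $\Omega_j$ contributes $o(1)$ to both sides, so \eqref{eq:kernels} gives $\ip{U^{(j)}}{V^{(j)}}\leq o(1)$. Hence the sum of the unit vectors $U^{(j)}/\sqrt{\alpha_j}$ and $V^{(j)}/\sqrt{\beta_j}$ has norm at most $\sqrt2+o(1)$. Pairing this sum with $\Phi$ and using \eqref{eq:mean}, we get
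\[
\frac{\bar u}{\sqrt{\alpha_j}}+\frac{\bar v}{\sqrt{\beta_j}}\leq\sqrt2+o(1).
\]
The inequality of arithmetic and geometric means now gives $\sqrt{\alpha_j\beta_j}\geq(2-o(1))\bar u\bar v$. Together with \eqref{eq:top} and \eqref{eq:product}, this implies
\[
(1+h)^{J-j}\leq\frac{1+o(1)}{2\delta^2}.
\]
Since $h\to0$ and $jh\to0$, this contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K(W)\geq1$ be the applicable bound from Proposition~\ref{prop:count}. We claim that, for large $W$ and every $n$,
\begin{equation}\label{eq:master}
\|x_n-\bar x\|\leq r_{n+1}\leq W^{-n}\exp\bigl(W^{11}K(W)\bigr).
\end{equation}
This is clear if $r_{n+1}=0$ or $n<m$. Otherwise let $I=[m,n]$. In a family of disjoint $w$-humps, taking every $m$th hump gives a separated family. So Lemma~\ref{lem:scalar} applies with $N\leq mK(W)$, and it partitions $I$ into at most $CK(W)W^{10}\log^3W$ intervals $[i,j]$.

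If the second alternative in \eqref{eq:types} holds, Lemma~\ref{lem:linear} gives $1\leq CM(w_0q)^{j-i}$. As $w_0q=q^{1/2}<1$, we then have $j-i\leq C\log W$. Under either alternative, therefore,
\[
r_{j+1}\leq r_j\leq e^{C\log^2W}\,W^{-(j+1-i)}\,r_i.
\]
Multiply these inequalities and use $r_m\leq1$ and $W^m\leq e^{C\log^2W}$. This gives \eqref{eq:master}.

If $W^{12}K(W)\leq n$, then \eqref{eq:master} shows that $\|x_n-\bar x\|^{1/n}\leq e^{1/W}/W$. Fix $\tau>0$. For large $n$ this condition holds in cases (i), (ii) and (iii), respectively, with
\[
W=\frac{\log n}{(\pi+\tau)\log\log n},\qquad W=\frac{\log n}{\gamma(\delta)+\tau},\qquad W=n^{1/(20d)}.
\]
Since $\tau$ is arbitrary, the three bounds follow.
\end{proof}

\section{Slow orbits and counterexamples}\label{sec:examples}

To obtain slow orbits, we prescribe the normal vectors $u_k,v_k$ and then build cones around them. Example~\ref{ex:never} never terminates. Examples~\ref{ex:three} and~\ref{ex:gamma} give the lower bounds of Theorem~\ref{thm:cones}, and Examples~\ref{ex:line} and~\ref{ex:wedge} deal with the other methods.

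\begin{lemma}\label{lem:lift}
Let $x_0$ and $u_k,v_k$, for $1\leq k\leq n$ or for all $k\geq1$, be vectors of a Euclidean space $Y$. Define $x_k,a_k,b_k$ by \eqref{eq:orbit}. Suppose that $\xi_k\coloneqq\ip{u_k}{a_k}$ and $\zeta_k\coloneqq\ip{v_k}{b_k}$ are nonnegative, that $\sum_k(\xi_k+\zeta_k)\leq1/2$, and that
\[
\ip{u_k}{a_j}\leq\xi_k/2,\qquad\ip{v_k}{b_j}\leq\zeta_k/2\qquad(j\neq k).
\]
Then there are numbers $0\leq s_k\leq\xi_k$ and $0\leq t_k\leq\zeta_k$ with the following property. Let $A,B\subseteq Y\times\R$ be the polar cones of $\{(u_k,-s_k)\}_k$ and $\{(v_k,-t_k)\}_k$. The Douglas--Rachford iterates of $(x_0,1)$ for $(A,B)$ have $Y$-components $x_k$.
\end{lemma}

\begin{proof}
Starting from $h_0=1$, define $s_k,t_k\geq0$ and $h_k$ by
\[
s_k(h_{k-1}+s_k)=\xi_k,\qquad t_k(h_{k-1}+2s_k+t_k)=\zeta_k,\qquad h_k=h_{k-1}+s_k+t_k.
\]
Both brackets are at least $1$, so $s_k\leq\xi_k$ and $t_k\leq\zeta_k$. They are then at most $2$, so $s_k\geq\xi_k/2$ and $t_k\geq\zeta_k/2$. The vectors
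\begin{gather*}
\tilde x_k=(x_k,h_k),\qquad\tilde u_k=(u_k,-s_k),\qquad\tilde v_k=(v_k,-t_k),\\
\tilde a_k=(a_k,h_{k-1}+s_k),\qquad\tilde b_k=(b_k,h_{k-1}+2s_k+t_k)
\end{gather*}
satisfy \eqref{eq:orbit}. Moreover, $\ip{\tilde u_k}{\tilde a_k}=0$, and $\ip{\tilde u_k}{\tilde a_j}\leq\xi_k/2-s_k\leq0$ for $j\neq k$. Thus every $\tilde a_k$ lies in $A$, and $P_A(\tilde a_k+\tilde u_k)=\tilde a_k$. In the same way, $P_B(\tilde b_k+\tilde v_k)=\tilde b_k$. By \eqref{eq:orbit}, $T_{DR}(\tilde x_{k-1})=\tilde x_k$.
\end{proof}

Below, complex Hilbert spaces are regarded as real ones, using the real part of the inner product. We always take
\begin{equation}\label{eq:ansatz}
u_k=\ii v_k,\qquad x_k=(1+\ii)\sum_{j>k}v_j.
\end{equation}

\begin{example}\label{ex:never}
There are closed convex cones in $\R^3$ with a common interior point and a Douglas--Rachford orbit that never reaches a fixed point.
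\end{example}

\begin{proof}
Take $Y=\C$ and $v_k=\varepsilon_ke^{\ii\varphi_k}$, with $\varepsilon_k=100^{-k^2}$ and $\varphi_k=-10^{-k}$. Then $\|x_k\|\leq2\varepsilon_{k+1}$. The numbers $\xi_k$ and $\zeta_k$ equal
\[
\varepsilon_k\sum_{j>k}\varepsilon_j\bigl(\cos(\varphi_j-\varphi_k)\pm\sin(\varphi_j-\varphi_k)\bigr),
\]
so they lie between $0.8\,\varepsilon_k\varepsilon_{k+1}$ and $2\varepsilon_k\varepsilon_{k+1}$. Both $\ip{u_k}{a_j}$ and $\ip{v_k}{b_j}$ are at most
\[
\varepsilon_k\bigl(\varepsilon_j\sin(\varphi_j-\varphi_k)+2\varepsilon_{j+1}\bigr).
\]
This is negative for $j<k$ and at most $0.2\,\varepsilon_k\varepsilon_{k+1}$ for $j>k$. Hence Lemma~\ref{lem:lift} applies, and $x_k\neq x_{k-1}$ for all $k$. All the vectors $(u_k,-s_k)$ and $(v_k,-t_k)$ make an angle less than $\pi/3$ with $(1+\ii,0)$. So $-(1+\ii,0)$ is interior to both cones.
\end{proof}

For the sharp bounds we let $v_k$ rotate with a random frequency. Given a real random variable $\omega$ and $\rho\in(0,1)$, put
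\[
v_k\coloneqq\rho^ke^{\ii k\omega},\qquad\psi(t)\coloneqq\mathbb E\,e^{\ii t\omega}.
\]
Here $v_k$ belongs to the space of square integrable complex random variables, and $u_k,x_k$ are given by \eqref{eq:ansatz}. We have
\[
\ip{u_k}{u_j}=\ip{v_k}{v_j}=\rho^{k+j}\re\psi(k-j),\qquad\ip{v_k}{u_j}=-\ip{u_k}{v_j}=\rho^{k+j}\im\psi(k-j).
\]
Consequently $\ip{u_k}{a_j}=\rho^{k+j}F_-(k-j)$ and $\ip{v_k}{b_j}=\rho^{k+j}F_+(k-j)$, where
\begin{equation}\label{eq:Fpm}
F_\pm(t)\coloneqq-\im\psi(t)+\sum_{l\geq1}\rho^l\bigl(\re\psi(t-l)\pm\im\psi(t-l)\bigr).
\end{equation}

\begin{lemma}\label{lem:random}
Fix $\delta_1>\delta$. Let $\omega$ and $\rho$ depend on $n$, with $\rho\to0$ and $\psi(1)\to1$ as $n\to\infty$. Suppose that for large $n$:
\begin{enumerate}[(a)]
\item $F_\pm(t)\leq0$ for $t=1,\dots,n-1$;
\item some unit vector $e$ satisfies $\ip{u_k}e\leq-\delta_1\rho^k$ and $\ip{v_k}e\leq-\delta_1\rho^k$ for $k=1,\dots,n$.
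\end{enumerate}
Let $Y$ be the real span of $e,x_0,u_1,v_1,\dots,u_n,v_n$. Then $\Err_{n-1}(\dim Y+1,\delta)\geq\rho^n$ for large $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:Fpm}, $F_\pm(0)=(1+o(1))\rho$ and $F_\pm(-1)=o(1)$, and $|F_\pm|\leq2$ for large $n$. So $\rho^{|t|}F_\pm(t)\leq F_\pm(0)/2$ for all integers $t<0$. With (a), this verifies the hypotheses of Lemma~\ref{lem:lift}, where $\xi_k$ and $\zeta_k$ are $(1+o(1))\rho^{2k+1}$. Since $s_k,t_k=o(\rho^k)$ uniformly in $k$, condition (b) shows that both cones contain $\ball((e,0),\delta)$.

The $n$th step of the orbit has length at least $\|u_n+v_n\|=\sqrt2\rho^n$. By \eqref{eq:fejer}, iterate $n-1$ is at least this far from the limit. The starting point $(x_0,1)$ has norm at most $\sqrt2$. The claim follows because $T_{DR}$ is positively homogeneous for cones \cite[Lemma~3.3]{DDLR}.
\end{proof}

\begin{example}\label{ex:three}
Let $\delta<1/\sqrt2$, and choose $\varphi\in(0,\pi/2)$ with $\delta_1\coloneqq\cos(\pi/4+\varphi/2)>\delta$. Then $\Err_{n-1}(3,\delta)\geq(\varphi/(2n))^n$ for large $n$.
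\end{example}

\begin{proof}
Take the constant $\omega=\varphi/n$ and $\rho=\varphi/(2n)$, so that $Y=\C$. For $1\leq t<n$ and large $n$,
\[
F_\pm(t)\leq-\sin(\varphi/n)+\frac{\sqrt2\rho}{1-\rho}\leq0.
\]
For $k\leq n$, the arguments of $u_k$ and $v_k$ lie between $0$ and $\pi/2+\varphi$. So (b) holds for the unit vector opposite to the bisector of this sector, and Lemma~\ref{lem:random} applies.
\end{proof}

Inequality \eqref{eq:growth} suggests how to do better in high dimensions: the spectral mass below a frequency should grow like a small power of that frequency. The gamma distribution has this property.

\begin{example}\label{ex:gamma}
Let $\delta<1/\sqrt2$ and $0<\gamma'<\gamma(\delta)$. Then $\Err_{n-1}(\delta)\geq(\gamma'/\log n)^n$ for large $n$.
\end{example}

\begin{proof}
Choose $\tau$ with $2\gamma'/\pi<\tau<\log(1/(2\delta^2))$. Put $\theta=\tau/\log n$ and $\rho=\gamma'/\log n$. Let $G$ have the gamma distribution with shape $\theta$ and scale $1/\theta$, so that
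\[
\mathbb E\,e^{\ii tG}=(1-\ii t/\theta)^{-\theta}=(1+t^2/\theta^2)^{-\theta/2}\exp\bigl(\ii\theta\arctan(t/\theta)\bigr).
\]
Let $\omega=G$ if $G>\theta^2/n$, and $\omega=0$ otherwise. For $|t|\leq n$, this changes the characteristic function by at most $\theta^2$. We have $\theta^\theta\to1$, and $t^{-\theta}\geq e^{-\tau}$ for $1\leq t\leq n$. Hence, uniformly for $1\leq t\leq n$,
\[
\re\psi(t)=(1+o(1))\,t^{-\theta},\qquad\im\psi(t)=\Bigl(\frac\pi2+o(1)\Bigr)\theta\,t^{-\theta}.
\]
In particular, $\psi(1)\to1$. Since $\psi(0)=1$ and $2^\theta\to1$, we also have $\psi(t-1)=t^{-\theta}+o(1)$ for $t=1,\dots,n$. The terms with $l\geq2$ in \eqref{eq:Fpm} sum to $O(\rho^2)$. Therefore, for these $t$ and large $n$,
\[
F_\pm(t)=\frac{t^{-\theta}}{\log n}\Bigl(\gamma'-\frac{\pi\tau}2+o(1)\Bigr)<0.
\]

It remains to check (b). The probability that $\omega=0$ is
\[
p_0=\frac1{\Gamma(\theta)}\int_0^{\theta^3/n}y^{\theta-1}e^{-y}\,dy=(1+o(1))\frac{(\theta^3/n)^\theta}{\Gamma(1+\theta)}\longrightarrow e^{-\tau}>2\delta^2.
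\]
The unit vector $-(1+\ii)\mathbf 1_{\{\omega=0\}}/\sqrt{2p_0}$ has inner product $-\rho^k\sqrt{p_0/2}$ with both $u_k$ and $v_k$. So Lemma~\ref{lem:random} applies with any $\delta_1$ strictly between $\delta$ and $\sqrt{e^{-\tau}/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
For (i), note that every normal vector $y$ of either cone satisfies $\ip ye\leq-\delta\|y\|$. If $\delta\geq1/\sqrt2$, each nonzero normal is within angle $\pi/4$ of $-e$, so any two normals have a nonnegative inner product. For $k\geq2$, \eqref{eq:orbit} and \eqref{eq:normal} give
\[
0\geq\ip{u_k}{a_{k-1}-a_k}=\ip{u_k}{v_{k-1}+u_k}\geq\|u_k\|^2.
\]
Thus $u_2=u_3=0$, and $x_2=b_2=a_3\in A\cap B$.

The lower bound in (ii) is Example~\ref{ex:gamma}. The one in (iii), with $c=\varphi/3$, follows from Example~\ref{ex:three} by taking the product of each cone with $\R^{d-3}$.

For the upper bounds, let $t>0$ and $\|x_0\|\leq1$. The triple $(A,B,tx_0/(1+t))$ has two-sided margin $\delta/(1+t)$, with centre $e/(1+t)$. By homogeneity, its error is $t/(1+t)$ times the error from $x_0$. Theorem~\ref{thm:upper}(iii) with $t=1$ completes (iii). Theorem~\ref{thm:upper}(ii) gives
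\[
\limsup_{n\to\infty}(\log n)\,\Err_n(\delta)^{1/n}\leq\gamma\bigl(\delta/(1+t)\bigr),
\]
and letting $t\to0$ completes (ii).
\end{proof}

We turn to the other methods. The first example is a variant of \cite[Examples~4.2 and~4.3]{DDLR}.

\begin{example}\label{ex:line}
Let $A=\R\times\{0\}$, $B=\R^2$ and $x_0=(0,1)$. Then $(T_{\lambda,\mu}^\kappa)^n(x_0)=(1-\kappa\lambda)^nx_0$. With $A$ and $B$ exchanged, the factor is $1-\kappa\mu$.
\end{example}

\begin{example}\label{ex:wedge}
Let $\lambda=\mu<2$ and $\kappa>0$. There are two halfplanes through the origin with a common interior point, and a point $x_0\neq0$, such that $T_{\lambda,\mu}^\kappa(x_0)=\xi x_0$ with $\xi\in(0,1)$.
\end{example}

\begin{proof}
For $z<1$ close to $1$, put
\[
\xi\coloneqq1-\kappa(1-z^2),\qquad s\coloneqq\frac{z^2+\lambda-1}{\lambda z}=1-\frac{(1-z)(z+1-\lambda)}{\lambda z}.
\]
Both numbers lie in $(0,1)$. Choose unit vectors $u,v$ with $\ip uv=-s$, and let $A$ and $B$ be the halfplanes with outer normals $u$ and $v$. The point $-u-v$ is interior to both. For $x_0=u+zv$ we have $\lambda\ip{x_0}u=\lambda(1-zs)=1-z^2>0$. So $P_A^\lambda(x_0)=z(v+zu)$, and by symmetry $P_B^\lambda(P_A^\lambda(x_0))=z^2x_0$. Hence $T_{\lambda,\mu}^\kappa(x_0)=\xi x_0$.
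\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:others}]
If $\kappa\lambda\neq1$ or $\kappa\mu\neq1$, use Example~\ref{ex:line}. Otherwise $\lambda=\mu=1/\kappa$, and $\lambda<2$ because $(2,2,1/2)$ is excluded. Example~\ref{ex:wedge} and positive homogeneity then give the claim.
\end{proof}

\section{Conclusion and Outlook}

Finite convergence of the Douglas--Rachford method on two overlapping cones does not survive the passage from $\R^2$ to $\R^3$. Superlinear convergence does survive, for all closed convex sets satisfying Slater's condition and in every Hilbert space. It characterizes Douglas--Rachford within the three-parameter family, as finite convergence does for planar cones. The gain is slow to appear, since in the worst case the average contraction factor over $n$ steps is asymptotic to $\gamma(\delta)/\log n$.

Two gaps remain. For a one-sided margin, we do not know whether the factor $\log\log n$ in Theorem~\ref{thm:upper}(i) is needed. In a fixed dimension $d\geq3$, the ratio $-\log\Err_n(d,\delta)/(n\log n)$ lies asymptotically between $1/(22d)$ and $1$, and we do not know whether it converges or how it depends on $d$.

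\end{document}
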